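# Large Cliques in a Stream of Edges: One Pass and Many Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a large clique in a graph given as a stream of edges. The known space lower bounds use small cliques, and become trivial when the clique covers a constant or inverse polylogarithmic fraction of the graph. We show that a clique of size $n/L$, with $L$ a power of $\log n$, can be approximated within a factor $L^{O(\log\log n)}$ in $O(\log\log n)$ passes and near-linear space. Our main result is that this ratio is nearly optimal: a ratio $L^{o(\log\log n/\log\log\log n)}$ forces the product of the space and the number of passes to be at least $n2^{\sqrt{\log n}}$. In one pass, the size of the clique does not help. An $\alpha$-approximation in a graph with $m$ edges needs about $m/\alpha^2$ bits, for clique sizes up to $\sqrt m/\mathrm{polylog}\,m$. The lower bounds extend to graphs with an exact power-law degree sequence.

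## 1 Introduction

Is a community easier to find in a stream when it is large? Mathieu and de Rougemont [MR20] raise this question for power-law graphs with $n$ vertices and $m=O(n\log n)$ edges. They detect a very dense subgraph on $\delta\sqrt n$ vertices from a sample of $O(\sqrt n\log n)$ edges. Their negative instances are random, and so are the instances in which they reconstruct a clique. We determine, up to lower-order terms in the exponent, how well such a clique can be approximated in essentially the same space when the graph is arbitrary.

**Large cliques.** Let $\omega(G)$ be the clique number of $G$.

**Definition 1.** In the *$(k,\alpha)$-large clique problem*, an algorithm must accept if $\omega(G)\ge k$ and reject if $\omega(G)<k/\alpha$.

Sampling vertices solves this problem in one pass and space $\tilde O(m/\alpha^2)$. The published lower bounds give only $\tilde\Omega(m/k^2)$ [HSSW12, BLSVY18]. The two bounds match when $k/\alpha$ is logarithmic. In the regime of [MR20], $k$ is close to $\sqrt m$ and the lower bound is trivial.

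One pass isolates $O(m/k)$ vertices that contain every $k$-clique. The central case is therefore a graph on $n$ vertices with $k=n/L$, where $L$ is constant or polylogarithmic, and space $n\,\mathrm{polylog}\,n$.

**Results for many passes.** With $3r+1$ passes and space $n^{1+2^{-r}}(rL\log n)^{O(1)}$, we find a clique within a factor $2(16rL)^r$ of $k=n/L$ (Theorem 3). Conversely, for $L\ge C^r$ and $n$ large, the ratio $L^r$ requires

$$\text{passes}\times\text{space}\ \ge\ n^{1+(\log L\cdot\log\log n)^{-O(r)}}$$

(Theorem 1). When $L$ is a power of $\log n$, the best ratio in near-linear space and polylogarithmically many passes thus lies between

$$L^{\Omega(\log\log n/\log\log\log n)}\quad\text{and}\quad L^{O(\log\log n)}.$$

Both theorems also hold for independent sets.

**Results for one pass.** For every $\varepsilon>0$ we prove a lower bound $\tilde\Omega(m/\alpha^{2+\varepsilon})$, for all $k$ from $\alpha^{1+\varepsilon}\,\mathrm{polylog}\,m$ to $\sqrt m/\mathrm{polylog}\,m$ (Theorem 2). For smaller $k$ the earlier bound is already nearly tight. So vertex sampling is essentially optimal throughout this range.

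**Power-law graphs.** Take the degree sequence of [MR20], space $\sqrt n\,\mathrm{polylog}\,n$, and $k=\sqrt n/\log^a n$. In one pass the best ratio lies between $n^{1/4-\varepsilon}$ and $n^{1/4}$, once $a$ is large enough. With polylogarithmically many passes it is $2^{(\log\log n)^{2-o(1)}}$, and $O(\log\log n)$ passes suffice (Corollary 2).

We treat cliques only, which is the case $\gamma=1$ of [MR20]. The algorithm uses exponential time, and the factor $\log\log\log n$ between the two exponents remains open.

**Plan of the paper.** Section 2 reviews earlier work and introduces planted linear systems. Section 3 builds graphs with and without a large clique. Sections 4 and 5 prove the lower bounds for many passes and for one pass. Section 6 gives the algorithm, and Section 7 treats power-law graphs.

## 2 Preliminaries

Logarithms are in base 2. A stream lists each edge of a simple graph once, in an arbitrary order. Algorithms are randomized and succeed with probability $2/3$. Their space is the number of bits retained between two edges.

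### 2.1 Cliques in streams

Halldórsson, Sun, Szegedy and Wang [HSSW12] and Braverman et al. [BLSVY18] determined the space complexity of Definition 1 when $k/\alpha$ is about $\log n$ or smaller. More recent bounds concern planted bicliques in random graphs [GHPS26] and deterministic algorithms [D26]. Their hard instances also have cliques that are polynomially smaller than the graph. For the chromatic number, a one-pass bound of the same shape as Theorem 2 is known when the stream contains deletions [ASY25].

An $\Omega(\sqrt n)$ bound for large cliques is stated in [MR20, Section 5]. That reduction gives $\Omega(t/k)$ for $t$ disjoint gadgets of $k$ vertices. In terms of the number $n=tk$ of vertices this is $\Omega(n/k^2)$, so it gives nothing at $k=\delta\sqrt n$.

Our proofs use several known ideas.

- Graphs of consistent labels come from [FGLSS96], and running many tests on one short label from [ST00].
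- Almost orthogonal directions in a grid are used in [FLNRRS02] to build Ruzsa–Szemerédi graphs. Finding almost antipodal points by concentration of measure is the method of [BE76].
- Bounded independence plus noise fools products of functions [HLV18, FK18]. Lemma 9 is that argument, and Lemma 7 extends it to functions of very different sizes.
- Rapidly separated scales appear in the multi-pass lower bound of [AKNS24].
- Revealing a random submatrix to the last player is due to Dark and Konrad [DK20].
- The algorithm combines square-root degree reduction [ACGMW15], common neighbourhoods of samples [GGR98], and the counting of short certificates [KW82].

### 2.2 Probability and information

For a sum $X$ of independent indicators we use the following Chernoff bounds:

- $\Pr[X\le(1-\delta)\mathbb EX]\le e^{-\delta^2\mathbb EX/2}$;
- $\Pr[X\ge 2y]\le e^{-y/3}$ for $y\ge\mathbb EX$;
- $\Pr[X\ge y]\le2^{-y}$ for $y\ge6\,\mathbb EX$.

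If two subsets of $\mathbb R^d$ are at Euclidean distance $\delta$, the product of their standard Gaussian measures is at most $e^{-\delta^2/4}$ [Mau91]. The same holds for the uniform measure on $[-1,1]^d$, which is a 1-Lipschitz image of the Gaussian measure.

For independent variables $X_e$ and any variable $\Pi$,

$$I(X_e;\Pi\mid X_S)\le I(X_e;\Pi\mid X_{S'})\qquad\text{if }S\subseteq S'\text{ and }e\notin S'.\tag{1}$$

### 2.3 Planted linear systems

A *system* has $N$ *positions* and $K$ *types*. It consists of:

- a field $\mathbb F$ whose order $q$ is a power of two, and a finite $\mathbb F$-vector space $\Sigma$ of *labels*;
- linear forms $\ell_1,\dots,\ell_K$ on $\Sigma$, any $D\ge1$ of which are linearly independent;
- maps $B_i:[N]\to[M_i]$, whose fibres are the *blocks* of type $i$.

Choose labels $\sigma_v\in\Sigma$ and elements $c_{i,b}\in\mathbb F$ independently and uniformly, and put

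$$u_i(v)=\ell_i(\sigma_v)+c_{i,B_i(v)}.$$

Let $P$ be the law of $(u_1,\dots,u_K)\in(\mathbb F^N)^K$. Each $u_i$ alone is uniform. The law $P_\eta$ is obtained by resampling each entry uniformly, independently with probability $\eta$. A position is *clean* if none of its $K$ entries is resampled. On the clean positions of a block of type $i$, the value $u_i(v)+\ell_i(\sigma_v)$ is constant.

For $\beta\in(\mathbb F^N)^K$, let $|\beta_i|$ be the size of the support of $\beta_i$, and let $V(\beta)\subseteq[N]$ be the union of these supports. The character $(-1)^{\mathrm{Tr}\sum_{i,v}\beta_i(v)u_i(v)}$ has mean zero under $P$ unless $\beta$ is a *relation*. This means that $\sum_i\beta_i(v)\ell_i=0$ for each $v$, and that each $\beta_i$ sums to zero on every block of type $i$. The first condition gives

$$\sum_i|\beta_i|\ge(D+1)\,|V(\beta)|.\tag{2}$$

Fix an integer $\kappa\ge2$. Call type $i$ *fine for $y$* if $(3Ky/M_i)^\kappa\le y/(300N)$.

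**Lemma 1.** *Let the $B_i(v)$ be independent and uniform. With probability at least $0.99$, every nonzero relation $\beta$, with $y=|V(\beta)|$, satisfies*

$$\sum_{i\text{ fine for }y}|\beta_i|<2\kappa y.$$

*Proof.* Fix a set $V$ of $y$ positions. Expose $B_i(v)$ for $v\in V$ and $i$ fine, one value at a time. Each value repeats an earlier value of its type with conditional probability at most $y/M_i$. The probability of at least $\kappa y$ repeats is therefore at most

$$\binom{Ky}{\kappa y}(3K)^{-\kappa y}\Big(\frac y{300N}\Big)^y\le\Big(\frac y{300N}\Big)^y.$$

The sum over all $V$ is at most $\sum_{y\ge1}(e/300)^y<0.01$.

If $\beta$ is a relation, a block of type $i$ that meets the support of $\beta_i$ meets it at least twice. So type $i$ has at least $|\beta_i|/2$ repeats in $V(\beta)$. ∎

A system with the property of Lemma 1 is *expanding*.

For a function $f$ on $\mathbb F^N$, the mean $\mathbb Ef$ and the norms refer to the uniform measure. We say that $P_\eta$ *fools* $(b_1,\dots,b_K)$ if

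$$\Big|\mathbb E_{P_\eta}\prod_if_i(u_i)-\prod_i\mathbb Ef_i\Big|\le0.01$$

for all $f_i:\mathbb F^N\to[0,2^{b_i}]$ with $\mathbb Ef_i\le1$.

**Lemma 2.** *Let player $i$ hold a pair $(u_i,u_i')$. In a first experiment, all components are independent and uniform. In a second, $(u_1,\dots,u_K)$ is drawn from $P_\eta$ instead. Let $Y$ be a function of the inputs such that each event $\{Y=y\}$ is a product of $K$ sets, one for each player. If $P_\eta$ fools $(b_1,\dots,b_K)$, the two laws of $Y$ have total variation distance at most*

$$0.01+\sum_i\frac{I(u_i;Y)+1}{b_i},$$

*where the information is computed in the first experiment.*

*Proof.* Let $\mu_0,\mu_1$ be the two laws. Let $f_i$ be the density of $u_i$ given $Y=y$ in the first experiment. The product structure gives

$$\mu_1(y)/\mu_0(y)=\mathbb E_{P_\eta}\prod_if_i(u_i).$$

Replace $f_i$ by zero wherever it exceeds $2^{b_i}$. Since $x\log x\ge-1$, this removes mass at most $(\mathbb E[f_i\log f_i]+1)/b_i$. Hence

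$$1-\frac{\mu_1(y)}{\mu_0(y)}\le0.01+\sum_i\frac{\mathbb E[f_i\log f_i]+1}{b_i}.$$

Take positive parts and average over $y\sim\mu_0$. ∎

## 3 Graphs with and without large cliques

A vertex will be a position with a label. Player $i$ holds $t_i$ candidate strings, and tests that the labels in each block of type $i$ agree with one of them. If one candidate of each player comes from $P_{1/2}$, all the tests can be passed at once. Otherwise each type shrinks the cliques by a factor of at least $\sqrt q$.

Hiding one candidate among $t_i$ needs blocks that are much larger than $t_i$. Large blocks make sampling efficient, so the next player must have many more candidates. This repeated growth is the source of the $\log\log n$ in the lower bound.

### 3.1 Selectors

The next lemma lets a clique choose one of $t$ candidates at the cost of only a constant factor in its size.

**Lemma 3.** *Let $q,t\ge2$ be powers of two, $j=128\log q$ and $d=4j^2\log t$. There is a set $X$ of size $d^d$ with subsets $S_1,\dots,S_t$, each of density at least $1/16$, such that the following holds. Call $x,y\in X$* opposite *if fewer than $j$ of the $S_z$ contain both. Then every subset of $X$ of density at least $1/q$ contains two opposite points, possibly equal.*

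*Proof.* Cut $[-1,1]^d$ into $d^d$ equal cubes, and let $X$ be the set of their centres. Two random vectors of $\{\pm d^{-1/2}\}^d$ have inner product above $1/j$ with probability at most $e^{-d/(2j^2)}<t^{-2}$. So there are such vectors $e_1,\dots,e_t$ with all pairwise inner products at most $1/j$. Put

$$S_z=\{x\in X:\langle x,e_z\rangle\ge1/4\}.$$

For uniform $x$, the variable $\langle x,e_z\rangle$ is symmetric. Its variance is $\varsigma^2=(1-d^{-2})/3\ge1/4$, and its fourth moment is at most $3\varsigma^4+1/d\le4\varsigma^4$. By the Paley–Zygmund inequality, $S_z$ has density at least $\frac12\cdot\frac9{16}\cdot\frac14>\frac1{16}$.

Let $Y\subseteq X$ have density at least $1/q$. The union of its cubes is within distance $\sqrt{8\ln q}$ of its reflection in the origin. Each cube has radius at most $1/2$, so some $x,y\in Y$ satisfy

$$\|x+y\|^2\le(\sqrt{8\ln q}+1)^2\le16\ln q+2.$$

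Suppose that $j$ sets $S_z$ contain both points. Summing over these $z$ gives

$$j/2\le\Big\langle x+y,\sum_ze_z\Big\rangle\le\|x+y\|\sqrt{2j}.$$

Then $j\le128\ln q+16<128\log q$, a contradiction. ∎

### 3.2 The uniform and concentrated models

Let $C$ be a sufficiently large absolute constant and $r\ge1$ an integer. In Sections 3 and 4 we assume

$$n\ge C,\qquad L\ge C^r,\qquad\lambda:=(\log L\cdot\log\log n)^{-Cr}\ge\frac1{\log n}.\tag{3}$$

**Parameters.** Let $q$ be the largest power of two at most $L^{1/8}$, and $N$ the largest power of two at most $n/q^6$. Put

$$K=40r,\qquad j=128\log q,\qquad\Gamma=\lceil160j^2\log\log N\rceil+2,\qquad\psi=2^{\lfloor\log N/(3\Gamma)^K\rfloor}.$$

Starting from $\theta_1=\psi$, define for $1\le i\le K$

$$t_i=\theta_i^2,\qquad R_i=\theta_i^\Gamma,\qquad\theta_{i+1}=R_i^3,\qquad M_i=N/R_i,\qquad w_i=N/\theta_i.$$

Then $\theta_{K+1}\le N$, and all these numbers are powers of two. For large $C$ we have

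$$q\ge\max\{K,(j+1)^2,L^{1/9}\},\qquad4\cdot32^K\le L^{1/4},\qquad\psi\ge(n^\lambda q^K\log N)^{10}.\tag{4}$$

The first two inequalities follow from $L\ge C^r$. For the third, put $A=\log L\cdot\log\log n$. By (3), $N\ge\sqrt n$ and $3\Gamma\le A^3$. Hence

$$\log\psi\ge\tfrac12A^{-120r}\log n-1\ge A^{Cr/2}\lambda\log n,$$

while $10\log(n^\lambda q^K\log N)\le70rA\cdot\lambda\log n$.

Let $X_i$ and $S_{i,z}$ be given by Lemma 3 with $t=t_i$. Here $d=8j^2\log\theta_i\le2^{17}\log^3N$, so $\log d\le20\log\log N$. Therefore

$$|X_i|\le R_i/\theta_i^2.\tag{5}$$

**The graph.** The labels are the polynomials of degree less than 6 over $\mathbb F$. The forms $\ell_i$ are the evaluations at $K$ distinct points, so $D=6$. We take $\kappa=2$. Choose all $B_i(v)\in[M_i]$ and $x_i(v)\in X_i$ independently and uniformly. These choices are public. Player $i$ holds strings $u_{i,z}\in\mathbb F^N$ for $z\in[t_i]$.

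The vertex set is $[N]\times\Sigma$, completed to $n$ vertices with isolated ones. Vertices with the same position are not adjacent. For $v\ne v'$, the vertices $(v,a)$ and $(v',a')$ are:

- adjacent, if $v$ and $v'$ share no block;
- not adjacent, if $v$ and $v'$ share blocks of two or more types;
- if $v$ and $v'$ share a block of type $i$ only, adjacent exactly when some $z\in[t_i]$ satisfies
$$x_i(v),x_i(v')\in S_{i,z}\quad\text{and}\quad u_{i,z}(v)+\ell_i(a)=u_{i,z}(v')+\ell_i(a').$$

In the **uniform model**, all the strings are independent and uniform. In the **concentrated model**, we choose each $z_i\in[t_i]$ uniformly and draw $(u_{1,z_1},\dots,u_{K,z_K})$ from $P_{1/2}$. The other strings remain uniform.

### 3.3 Clique numbers in the two models

**Lemma 4.** *In the concentrated model, $\omega(G)\ge n/L$ with probability at least $0.98$.*

*Proof.* Call $v$ good if it is clean and $x_i(v)\in S_{i,z_i}$ for every $i$. Given the $z_i$, positions are good independently, with probability at least $32^{-K}$. With probability at least $0.99$, there are at least $\frac3432^{-K}N$ good positions.

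The expected number of pairs that share blocks of two types is at most $K^2R_K^2\le K^2N^{2/3}$. Since $N^{1/3}\ge\psi$, Markov's inequality and (4) bound their number by $\frac1432^{-K}N$, with probability at least $0.99$. Delete one position from each such pair.

The vertices $(v,\sigma_v)$ of the remaining good positions form a clique. Its size is at least $32^{-K}N/2\ge n/(4\cdot32^Kq^6)\ge n/L$. ∎

**Lemma 5.** *In the uniform model, $\omega(G)<n/L^{r+1}$ with probability at least $0.99$.*

*Proof.* A *template* specifies, for each type $i$ and each $b\in[M_i]$:

- a set $Y_{i,b}\subseteq X_i$ of density less than $1/q$;
- for each $x\in X_i$, a list of $j$ pairs $(z,c)\in[t_i]\times\mathbb F$, with repetitions allowed.

A position $v$ *fits* the template if some label $a$ has the following property for every $i$. With $b=B_i(v)$ and $x=x_i(v)$, either $x\in Y_{i,b}$, or $u_{i,z}(v)+\ell_i(a)=c$ for some pair $(z,c)$ in the list of $(i,b,x)$.

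For a fixed template, positions fit independently, each with probability at most

$$q^6\big((j+1)/q\big)^K\le\zeta:=q^{6-K/2}.$$

By (4) and (5), the logarithm of the number of templates is at most

$$\sum_iM_i|X_i|\big(1+j\log(t_iq)\big)\le N\sum_i\frac{1+3j\log\theta_i}{\theta_i^2}\le\frac{KN}\psi\le\zeta N.\tag{6}$$

So with probability at least $1-2^{-5\zeta N}\ge0.99$, every template is fitted by fewer than $6\zeta N$ positions.

Now let $\{(v,a_v):v\in V\}$ be a clique. We build a template from it. Fix $(i,b)$, and let $Y$ be the set of points $x_i(v)$ with $v\in V$ and $B_i(v)=b$. For each $y\in Y$, choose one such position $v_y$ as its representative.

Let $Y_{i,b}$ consist of the points of $Y$ that have no opposite point in $Y$. Its density is less than $1/q$ by Lemma 3. For every other $x\in Y$, choose an opposite $y\in Y$, and list the pairs

$$\big(z,\ u_{i,z}(v_y)+\ell_i(a_{v_y})\big)\qquad\text{for which }x,y\in S_{i,z}.$$

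Complete all lists arbitrarily.

A position of $V$ that is never a representative fits this template with the label $a_v$, because $(v,a_v)$ is adjacent to each $(v_y,a_{v_y})$. By (6) there are at most $\zeta N$ representatives. Hence

$$|V|<7\zeta N\le7nq^{-20r}\le7nL^{-20r/9}<n/L^{r+1}.\qquad∎$$

## 4 Space lower bounds for many passes

**Theorem 1.** *There is an absolute constant $C$ such that, under (3), every $p$-pass algorithm for the $(n/L,L^r)$-large clique problem on $n$ vertices uses space at least $n^{1+\lambda}/p$. The same holds for independent sets.*

The proof uses Lemma 7 below: if the system is expanding, then $P_{1/2}$ fools $(w_1,\dots,w_K)$.

*Proof.* The adjacency of each pair of vertices is public or is determined by one player. Give the public edges to player 1. The players then simulate an algorithm with space $s$ by writing $pK$ memory states on a blackboard. Let $\Pi$ be the transcript. By Lemmas 4 and 5, the acceptance probabilities in the two models differ by at least $0.3$.

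Fix the coins of the algorithm and the public choices, and suppose that the system is expanding. Each event $\{\Pi=\pi\}$ is a product set. In the uniform model, the independence of the strings gives

$$\sum_{z\in[t_i]}I(u_{i,z};\Pi)\le pKs.$$

Apply Lemma 2 for each choice of $(z_1,\dots,z_K)$, and average. We have $t_iw_i\ge\psi N$ and $w_i\ge\psi$. So the two laws of $\Pi$ are at distance at most

$$0.01+\sum_i\frac{pKs/t_i+1}{w_i}\le0.02+\frac{pK^2s}{\psi N}.$$

The system fails to be expanding with probability at most $0.01$. Therefore $ps\ge\psi N/(4K^2)$, which is at least $n^{1+\lambda}$ by (4).

For independent sets, each player inserts the complement of $G$ on his own pairs. ∎

**Corollary 1.** *Let $L=\log^an$ with $a>0$ fixed. There is $c>0$ such that, for $n$ large and $\alpha=L^{c\log\log n/\log\log\log n}$, the $(n/L,\alpha)$-large clique problem needs space at least $n2^{\sqrt{\log n}}/p$ in $p$ passes.*

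*Proof.* Take $r=\lceil c\log\log n/\log\log\log n\rceil$. For small $c$, (3) holds and $\lambda\ge(\log n)^{-1/2}$. ∎

### 4.1 Independence at several scales

**Lemma 6.** *If the system of Section 3.2 is expanding, no nonzero relation satisfies $|\beta_i|\le w_i$ for all types but at most one.*

*Proof.* Suppose that $\beta$ is such a relation, and let $y=|V(\beta)|$. We claim that the types that are not fine for $y$ contribute at most $3y$ to $\sum_i|\beta_i|$.

If there are such types, let $i^*$ be the first. Then

$$y>\frac N{2700K^2R_{i^*}^2}\ge\frac{KN}{R_{i^*}^3},$$

so $w_i\le y/K$ for every $i>i^*$. Type $i^*$ contributes at most $y$, and so does the exceptional type. The other types after $i^*$ contribute at most $y$ together. This proves the claim.

By (2), the fine types contribute at least $7y-3y=4y$. This contradicts expansion. ∎

### 4.2 Products of functions

The function $f_1$ may be as large as $2^{w_1}$, while the noise on $u_K$ gains only a factor $2^{-w_K}$. We therefore cannot bound the early factors by their maxima. We keep them as nonnegative weights and use induction.

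**Lemma 7.** *If the system of Section 3.2 is expanding, then $P_{1/2}$ fools $(w_1,\dots,w_K)$.*

*Proof.* Let $0\le f_i\le2^{w_i}$ and $\mathbb Ef_i\le1$. Let $T$ be the resampling operator, which multiplies a character of support size $y$ by $2^{-y}$. Then $\mathbb E_{P_{1/2}}\prod f_i=\mathbb E_P\prod Tf_i$. Below, a function with index $i$ is evaluated at $u_i$.

Write $Tf_i=g_i+h_i$, where $g_i$ contains the characters of support size at most $w_i$. There are at most $(Nq)^{w_i}$ of them, and every Fourier coefficient has modulus at most 1. Hence

$$\|g_i\|_\infty,\|h_i\|_\infty\le N^{2w_i},\qquad\|h_i\|_1\le2^{-w_i}\|f_i\|_2\le2^{-w_i/2}.$$

Put $Z_l=\prod_{i>l}N^{2w_i}$. Since $w_i/w_{i+1}\ge\psi\ge16\log N$, we have $Z_l\le2^{w_l/4}$.

Let $F_l=\prod_{i<l}Tf_i$, which is nonnegative. For $l\le K+1$, telescoping gives

$$F_l=\prod_{i<l}g_i+\sum_{l'<l}F_{l'}\,h_{l'}\prod_{l'<i<l}g_i.\tag{7}$$

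For any function $\phi$ of $u_l$, Fourier expansion and Lemma 6 give

$$\mathbb E_P\Big[\phi\prod_{i<l}g_i\Big]=\mathbb E\phi\prod_{i<l}\mathbb Ef_i.\tag{8}$$

Define $E_l=Z_l\,\mathbb E_P[F_l|h_l|]$ for $l\le K$. Multiply (7) by $Z_l|h_l|$ and take expectations. Use (8) on the first term. In the term of index $l'$, bound the factors of index greater than $l'$ by their maxima. This yields

$$E_l\le Z_l\|h_l\|_1+\sum_{l'<l}E_{l'}\le2^{-w_K/4}+\sum_{l'<l}E_{l'}.$$

So $\sum_lE_l\le2^{K-w_K/4}\le0.01$. Finally, (7) with $l=K+1$ and (8) with $\phi=g_K$ give

$$\Big|\mathbb E_PF_{K+1}-\prod_i\mathbb Ef_i\Big|\le\sum_lE_l.\qquad∎$$

## 5 Space lower bounds for one pass

**Theorem 2.** *For every $0<\varepsilon<1$ there is $C$ such that the following holds. Let $m\ge C$, $\alpha\ge1$, and let $k$ be an integer with*

$$\alpha^{1+\varepsilon}\log^Cm\le k\le\sqrt m/\log^Cm.$$

*Every one-pass algorithm for the $(k,\alpha)$-large clique problem, on graphs with at most $m$ edges and $m/k$ vertices, uses space at least $m/(\alpha^{2+\varepsilon}\log^Cm)$.*

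In one pass the candidates can be selected at the end of the stream, so all types can have the same scale.

### 5.1 The two models

We use a new system, with

$$q=2,\qquad N=32k,\qquad K=2\lceil\log m\rceil,\qquad\kappa=1+\lceil1/\varepsilon\rceil,\qquad D=2\kappa.$$

Let $|\Sigma|$ be the least power of two above $K^D$. Choose the forms $\ell_i$ greedily, each avoiding the sums of fewer than $D$ earlier forms. Let $M$ be the largest multiple of $K$ not exceeding $k/(20K^3\alpha)$. Put

$$M'=M-M/K,\qquad R=N/M\le1280K^3\alpha.$$

Fix a colouring of the pairs of positions with $K$ colours, such that every colour appears between any two disjoint sets of $2K^2$ positions. It exists, because a random colouring fails with probability at most $KN^{4K^2}e^{-4K^3}<1$.

For each type, give each position a public uniform *side* (left or right) and a public uniform *index* in $[M]$. The *cell* $(I,J)$ of that type consists of the left positions of index $I$ and the right positions of index $J$. The cells of one type form an $M\times M$ array. A pair of colour $i$ whose positions lie on opposite sides for type $i$ *belongs* to the unique cell of type $i$ that contains it. Other pairs belong to no cell.

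The graph consists of $\nu=\lfloor m/(N|\Sigma|)^2\rfloor\ge1$ disjoint copies of $[N]\times\Sigma$, with no edges between copies. It has at most $m$ edges and $m/k$ vertices.

For each copy and each cell $e$ of type $i$, player $i$ holds a string $X_e\in\mathbb F^e$. For every pair $\{v,v'\}$ that belongs to $e$, he inserts the edges $(v,a)(v',a')$ such that

$$X_e(v)+\ell_i(a)=X_e(v')+\ell_i(a').$$

A last player makes the following independent uniform choices:

- one of the copies;
- for each type, a perfect matching between rows and columns, whose $M$ cells partition $[N]$ and serve as the blocks of that type;
- for each type, $M'$ of these cells, which are called *active*.

A position is *covered* if its $K$ blocks are all active. The rows and columns of the active cells of type $i$ span an $M'\times M'$ rectangle $\mathcal R_i$.

In the chosen copy, the last player receives the strings of the non-active cells of every $\mathcal R_i$. There he inserts all missing edges over each pair of distinct covered positions, unless the pair belongs to an active cell. He knows which edges are missing, since a covered pair can only belong to a cell of some $\mathcal R_i$.

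In the **uniform model**, all strings are independent and uniform. In the **concentrated model**, we draw $(u_1,\dots,u_K)$ from $P_{1/K}$, and the active cells of type $i$ in the chosen copy carry the restrictions of $u_i$.

**Lemma 8.** *With probability at least $0.99$ in each case, $\omega(G)\ge k$ in the concentrated model and $\omega(G)<k/\alpha$ in the uniform model.*

*Proof.* Fix the choices of the last player. The blocks and sides of the positions are then independent and uniform.

In the concentrated model, positions are covered and clean independently, with probability $(1-1/K)^{2K}\ge1/16$. Their vertices $(v,\sigma_v)$ form a clique. It has size at least $N/32=k$ with probability at least $0.99$.

In the uniform model, the *class* of $(v,a)$ for type $i$ is the pair formed by its side and its value $X_e(v)+\ell_i(a)$. Here $e$ is the block of $v$, in the chosen copy. A *template* retains, in each block and for each $b\in\mathbb F$, one of the two classes $(\text{left},b)$ and $(\text{right},b+1)$. There are $4^{KM}$ templates.

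A position *fits* a template if, for some label, all its $K$ classes are retained. Positions fit independently, with probability at most $|\Sigma|2^{-K}\le1/N$. So with probability at least $1-2^{-KM}$, every template is fitted by fewer than $3KM$ positions.

Consider a clique. It lies in one copy. If this is not the chosen copy, count all its positions as uncovered. The clique has fewer than $8K^2$ uncovered positions. Otherwise $4K^2$ of them would share a side for type 1, and would contain a pair of colour 1, which carries no edge.

Now consider its covered positions in a block of type $i$. The classes $(\text{left},b)$ and $(\text{right},b+1)$ cannot both contain $2K^2$ of them, since a pair of colour $i$ between these classes is not adjacent. After we discard fewer than $4K^2$ positions in each block, the remaining ones fit a template. Thus

$$\omega(G)<8K^2+4K^3M+3KM\le15K^3M<k/\alpha.\qquad∎$$

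### 5.2 Analysis

Put $w=M/(5400K^3R^\varepsilon)$ and $b=w/(2K^2)$. For large $C$, the lower bound on $k$ gives $w\ge K^5$.

**Lemma 9.** *If the system is expanding, then $P_{1/K}$ fools $(b,\dots,b)$.*

*Proof.* Since $\varepsilon(\kappa-1)\ge1$ and $2(\kappa-1)\ge\kappa$, every type is fine for every $y\le2Kw$. By (2) and expansion, no nonzero relation has $|\beta_i|\le2w$ for all $i$.

Let $T$ be the resampling operator of rate $1/K$. Write $Tf_i=g_i+h_i$, where $g_i$ contains the characters of support size at most $w$. Then

$$\prod_iTf_i=\prod_ig_i+\sum_l\Big(\prod_{i<l}g_i\Big)h_l\prod_{i>l}Tf_i.$$

The absence of small relations gives $\mathbb E_P\prod_ig_i=\prod_i\mathbb Ef_i$ and $\mathbb E_P\prod_{i<l}g_i^2=\prod_{i<l}\|g_i\|_2^2$. Moreover $\|g_i\|_2\le2^b$, $\|Tf_i\|_\infty\le2^b$ and $\|h_l\|_2\le2^{b-w/K}$. By Cauchy–Schwarz, the total error is at most $K2^{Kb-w/K}=K2^{-w/(2K)}\le0.01$. ∎

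*Proof of Theorem 2.* Run an algorithm with space $s$ on the edges of the players in order. Let $\Pi$ consist of its memory states after each of the first $K$ players. Fix the coins, the sides and the indices. In the uniform model, the strings and $\Pi$ are independent of the last player's choices.

Given these choices, let $Y$ consist of $\Pi$ and the strings received by the last player. It determines the output, and its level sets are product sets. Let $u_i$ be the active strings of type $i$, completed to $N$ bits by bits that nobody reads. Let $X_{-i}$ be the inputs of the other $K-1$ players. By the chain rule and (1),

$$I(u_i;Y)\le\sum_{e\text{ active of type }i}I\big(X_e;\Pi\mid X_{\mathcal R_i\setminus e},X_{-i}\big).$$

Averaged over the last player's choices, the right side is $M'\iota$. Here $\iota$ is the mean of the summand for a uniform copy, a uniform $M'\times M'$ rectangle and a uniform cell in it.

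To bound $\iota$, order the rows and the columns at random. List the cells of player $i$ copy by copy, in lexicographic order. Each copy has $(M/K)^2$ cells whose row and column ranks both exceed $M'$. Such a cell is the last one of an $M'\times M'$ square of consecutive ranks. This square is a uniform rectangle, and the cell is uniform in it. The chain rule and (1) give

$$\nu(M/K)^2\iota\le H(\Pi)\le Ks.$$

So the mean of $I(u_i;Y)$ is at most $K^3s/(\nu M)$.

By Lemmas 1, 2 and 9, the acceptance probabilities in the two models differ by at most $0.03+K^4s/(\nu Mb)$. By Lemma 8 they differ by at least $0.3$. Therefore

$$s\ge\frac{\nu Mb}{4K^4}\ge\frac m{k^2}\cdot\frac{k^2}{\alpha^{2+\varepsilon}}\cdot K^{-O(D)}.\qquad∎$$

## 6 Reconstructing a large clique

**Theorem 3.** *Let $L\ge2$, and let $1\le r\le\log n$ be an integer. There is an algorithm with $3r+1$ passes and space $n^{1+2^{-r}}(rL\log n)^{O(1)}$ that always outputs a clique. If $\omega(G)\ge n/L$, then with probability at least $2/3$ this clique has size at least*

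$$\frac{n/L}{2(16rL)^r}.$$

*The same holds for independent sets.*

For $r=\lceil\log\log n\rceil$, the space is $n(L\log n)^{O(1)}$. The ratio is then $L^{O(\log\log n)}$ whenever $L\ge\log\log n$.

We may assume that $n$ is large. Let $H$ be the complement of $G$, so that we look for an independent set of $H$. For the independent set version, take $H=G$. We use two operations, each of which takes one pass.

- If a known set of pairs contains at most $y$ edges of $H$, we recover them with $O(y\log n)$ bits. We maintain their number and the first $y$ power sums of their identifiers, modulo a prime between $n^2$ and $2n^2$. If the number exceeds $y$, we abort and output a single vertex.
- For $Q\subseteq W$, let $W(Q)$ be the set of vertices of $W$ with no $H$-neighbour in $Q$. One counter for each vertex of $W$ determines it.

Put

$$\eta=\frac1{8rL},\qquad\Lambda=5\ln n,\qquad\theta=\frac\eta{10\Lambda},\qquad\Phi=\frac\Lambda{\theta^3}.$$

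**Algorithm Refine.** Start with the single part $[n]$ and with $\Delta=n$. Perform $r$ rounds. In a round, the parts of size at most $\Phi\sqrt\Delta$ are kept. All other parts $W$ are processed in parallel, with $\rho=\Delta^{-1/2}$ and $\mu=\rho|W|$.

1. Sample $U\subseteq W$ at rate $\rho$. Recover $H[U]$, allowing $10rn$ edges over all parts. Extract disjoint independent sets $F_1,\dots,F_t\subseteq U$, each of size at least $\eta\mu$, until none remains. Abort if $t>2/\eta$.
2. For each $l$, sample $Q_l'\subseteq F_l$ at rate $\theta$ and compute $W(Q_l')$.
3. For each $l$, sample $Q_l''\subseteq W(Q_l')$ at rate $\theta^3\rho$ and compute $W_l=W(Q_l'\cup Q_l'')$. Replace $W$ by $W_1,\dots,W_t$, keeping each vertex only in the first set that contains it.

At the end of the round, replace $\Delta$ by $\Phi\sqrt\Delta$. After the last round, recover $H$ inside all parts, allowing $n\Delta$ edges. Output a largest independent set that is contained in one part.

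Fix an independent set $I$ of $H$ with $|I|\ge n/L$.

**Lemma 10.** *Consider a processed part $W$. Outside an event of probability $O(|W|^2n^{-5})$, the following hold provided that $H[U]$ is recovered:*

- *$t\le2/\eta$;*
- *every $H[W_l]$ has maximum degree at most $\Phi\sqrt\Delta$;*
- *the sets $W_l$ cover all but $4\eta|W|$ vertices of $I\cap W$.*

*Proof.* We have $\theta^3\mu\ge\Lambda$. By the Chernoff bounds, with probability $1-O(n^{-5})$,

$$|U|\le2\mu,\qquad\sum_l|Q_l'|\le4\theta\mu,\qquad\sum_l|Q_l''|\le4\theta^3\mu/\eta\le\theta\mu.$$

The first inequality gives $t\le2/\eta$.

A vertex with more than $\Lambda/\theta$ neighbours in $F_l$ lies in $W(Q_l')$ with probability at most $n^{-5}$. Likewise, a vertex with more than $\Lambda/(\theta^3\rho)=\Phi\sqrt\Delta$ neighbours in $W(Q_l')$ lies in $W_l$ with probability at most $n^{-5}$. Exclude these events, of which there are at most $2|W|^2$. This gives the degree bound.

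Since $F_l$ is independent, it is contained in $W(Q_l')$. Each vertex of $Q_l''$ removes at most $\Lambda/\theta$ vertices from it. So

$$\sum_l|F_l\setminus W_l|\le\frac\Lambda\theta\cdot\frac{4\theta^3\mu}\eta\le\eta\mu.$$

Fewer than $\eta\mu$ vertices of $I\cap U$ lie outside the $F_l$, since they form an independent set. Hence the uncovered set $J=(I\cap W)\setminus\bigcup_lW_l$ satisfies $|J\cap U|<2\eta\mu$.

Given $H$, $I$ and $W$, the set $J$ is determined by $t$ and by at most $5\theta\mu$ pairs $(l,v)$ with $v\in Q_l'\cup Q_l''$. It therefore belongs to a family of at most $n^{15\theta\mu}=e^{0.3\eta\mu}$ sets, and this family does not depend on $U$.

A fixed set of size at least $4\eta|W|$ has fewer than $2\eta\mu$ vertices in $U$ with probability at most $e^{-\eta\mu/2}$. By the union bound, $|J|<4\eta|W|$ except with probability $e^{-0.2\eta\mu}\le n^{-5}$. ∎

*Proof of Theorem 3.* By induction and Lemma 10, every part induces maximum degree at most $\Delta$ at the start of a round. The expected number of edges in step 1 is then at most $\rho^2\Delta n/2=n/2$. So the total failure probability is at most $1/20+O(rn^{-3})$.

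At the end there are at most $(2/\eta)^r=(16rL)^r$ parts. They contain at least $|I|-4r\eta n\ge n/(2L)$ vertices of $I$. One part therefore contains an independent set of the stated size.

Each round uses $O((r+1/\eta)\,n\log n)$ bits. The final value of $\Delta$ is at most $\Phi^2n^{2^{-r}}$, which bounds the space of the last pass. ∎

For a graph with $m$ edges, first run the Misra–Gries algorithm [MG82] on the endpoints of the edges. In one pass it finds $O(m/k)$ vertices that include all those of degree at least $k-1$. Theorem 3 then applies to these vertices, with $L=O(m/k^2)$.

## 7 Power-law graphs

Following [MR20], a *Zipf graph* has $\lfloor cn/i^2\rfloor$ vertices of degree $i$ for each $i\ge1$, with $c=6/\pi^2$. One vertex of degree 1 is dropped if parity requires it. Such a graph has $\Theta(n\log n)$ edges.

**Lemma 11.** *Let $n$ be large and $n'=\lfloor\sqrt n/10\rfloor$. Every graph $G$ on $n'$ vertices extends to a Zipf graph with clique number $\max(\omega(G),2)$. The added edges depend only on the degrees of $G$.*

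*Proof.* The degrees $n',\dots,2n'-1$ all occur in the sequence. Assign them to the vertices of $G$, and reach them by attaching at most $2n'^2\le n/50$ vertices of degree 1.

The remaining degrees have an even sum, are at most $\sqrt n$, and include at least $n/2$ ones. They can therefore be split into two lists $(a_i)$ and $(b_i)$ with the same sum $S\ge n$. For every $y$,

$$\sum_i\min(b_i,y)\ge\min(S,\,yS/\sqrt n)\ge\min(S,\,y\sqrt n).$$

The right side is at least the sum of any $y$ of the $a_i$. By the Gale–Ryser theorem, the two lists are the degrees of a bipartite graph. Add this graph, disjoint from the rest. ∎

**Corollary 2.** *Consider the $(\delta\sqrt n,\alpha)$-large clique problem on Zipf graphs, in space $\sqrt n\,\mathrm{polylog}\,n$.*

1. *For every constant $\alpha$ and every sufficiently small constant $\delta$, it cannot be solved in polylogarithmically many passes.*
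2. *Let $\delta=\log^{-a}n$ with $a>0$ fixed. A ratio $2^{O((\log\log n)^2)}$ is achievable in $O(\log\log n)$ passes. Polylogarithmically many passes force $\alpha\ge2^{\Omega((\log\log n)^2/\log\log\log n)}$.*
3. *Let $0<\varepsilon<1/4$ and $\delta=\log^{-a}n$, with $a$ large enough in terms of $\varepsilon$. In one pass, $\alpha=n^{1/4}$ is achievable and $\alpha=n^{1/4-\varepsilon}$ is not.*

*Proof.* The upper bounds are given by Theorem 3 and by vertex sampling.

For the lower bounds, count the degrees of a graph on $n'$ vertices, and append the edges of Lemma 11 to each pass. This costs $O(\sqrt n\log n)$ extra bits.

Parts 1 and 2 follow from Theorem 1 on $n'$ vertices with $L=n'/(\delta\sqrt n)$. Take $r=1$ for part 1, and $r$ as in Corollary 1 for part 2. Part 3 follows from Theorem 2 with $k=\lceil\delta\sqrt n\rceil$, $m=kn'$ and ratio $2n^{1/4-\varepsilon}$, which gives space at least $n^{1/2+\varepsilon}/\mathrm{polylog}\,n$. ∎
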